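# A Sharp Step-Size Criterion for Q-Learning in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines which step-sizes lead independent $\varepsilon$-greedy Q-learning to pure Nash equilibria in all potential games. Each player sees only her own payoff. After an experiment she updates with a non-vanishing step-size and a random tie-breaking handicap, and after greedy play she updates with step-size $\eta$. We prove that, as $\varepsilon\to0$, play concentrates on Nash equilibria in every potential game without payoff ties if and only if $\varepsilon^2\ll\eta\le\varepsilon^{1-o(1)}$. The frequency dependent step-size of Wang and Pavel, $\eta=\varepsilon$, lies on the upper edge of this window, and with decreasing exploration it gives almost sure convergence. For $\eta=\varepsilon^\gamma$ with any $0<\gamma<1$, there is a dominance-solvable potential game whose unique equilibrium is played with vanishing frequency.

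## 1. INTRODUCTION

Potential games, Monderer and Shapley (1996), describe many problems of routing and distributed control. Every unilateral improvement raises a common potential, so informed players reach an equilibrium by taking turns. Players who see only their own realized payoffs can also reach one, using rules built on baseline payoffs or exploration phases, Marden et al. (2009), Arslan and Yüksel (2017).

Independent Q-learning is simpler and much less well understood. A player keeps one estimate per action and updates only the action she plays, so her other estimates go out of date. A common remedy is to give rare actions larger steps, Leslie and Collins (2005), Kaisers and Tuyls (2010). These works study the limit of small step-sizes.

Wang and Pavel (2014) proposed keeping the steps large: an action chosen with probability $\chi$ is updated with step-size $1-\chi$. Their convergence theorem for potential games makes two assumptions on the trajectory. The Q-values must already be in an absorbing configuration, and no two players may experiment at once. They left open how far such conditions can be relaxed. It is also natural to ask whether the frequency dependence is needed at all.

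Later evidence points both ways. With equal step-sizes and vanishing exploration, the equilibrium is selected in the prisoner's dilemma, Dolgopolov (2024), and in two-player Bertrand-type games, Xu and Zhao (2026). Persistent non-equilibrium play is reported in Wunder et al. (2010) and Carissimo et al. (2025). In the small-step limit, Banchio and Mantegazza (2022) trace it to unequal learning rates and show that equal rates eliminate dominated actions. None of these works gives a necessary and sufficient condition for potential games.

This paper gives one. Let $\varepsilon$ be the exploration rate and $\eta$ the step-size of the greedy action, and let the step-size of experiments be bounded away from zero. Play concentrates on pure Nash equilibria in every potential game without ties exactly when

$$\eta/\varepsilon^2\to\infty\qquad\text{and}\qquad \eta/\varepsilon^{1-c}\to0\quad\text{for every }c>0. \tag{1}$$

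For the step-sizes $(1-\chi)^\gamma$, this means $1\le\gamma<2$. The exponent chosen by Wang and Pavel is the smallest that works.

Both directions turn on outdated estimates. When one player improves, others may be disappointed and switch to actions that only look better, which lowers the potential. For sufficiency we show that, with enough probability, experiments correct these estimates in time. We then compare entry and exit times, as in Young (1993) and Ellison (2000). For necessity we build a game in which disappointed players leave the equilibrium together. The effect is related to the aspiration dynamics of Karandikar et al. (1998) and the spontaneous coupling of Banchio and Mantegazza (2022). Our construction makes it self-repairing, so that it survives any fixed number of badly timed experiments.

Section 2 collects background and Section 3 defines the algorithm. Section 4 proves convergence. Section 5 gives the counterexamples and the characterization, Theorem 10. Section 6 concludes.

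**Notation**

| Notation | Meaning |
|---|---|
| $\mathcal A_i$, $\mathcal U_i$ | action set and utility of player $i$ |
| $Q_i(b)$ | current Q-value of action $b$ |
| $g_i$, $L_i=Q_i(g_i)$ | greedy action and its value |
| $w_i(b)=\mathcal U_i(b,g_{-i})$ | payoff of $b$ against the others' greedy actions |
| $b_i^*$, $v_i=w_i(b_i^*)$ | best reply to $g_{-i}$ and its payoff |
| $\varepsilon$ | exploration rate |
| $\eta$, $\delta$ | step-sizes of greedy play and of experiments |

## 2. BACKGROUND

### 2.1 Finite games and potentials

There are $N$ players, each with a finite set $\mathcal A_i$ of at least two actions. A profile $a\in\mathcal A=\prod_i\mathcal A_i$ is a pure Nash equilibrium if each $a_i$ maximizes $\mathcal U_i(\cdot,a_{-i})$. As in Wang and Pavel (2014), games have *no ties*:

$$\Delta:=\min_{i,\;a_{-i},\;b\ne b'}|\mathcal U_i(b,a_{-i})-\mathcal U_i(b',a_{-i})|>0.$$

**Definition 1.** A game is a *potential game* if there is $P:\mathcal A\to\mathbb R$ such that, for every $i$, $\mathcal U_i(a)-P(a)$ does not depend on $a_i$.

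A potential game has no cycle of unilateral best replies, because each such step raises $P$.

### 2.2 Repeated games

The game is played in periods $k=0,1,\dots$. Let $\underline\varphi$ and $\overline\varphi$ be the lower and upper long-run frequencies of periods in which a pure Nash equilibrium is played. We use the following standard estimate.

**Lemma 2.** Let stopping times divide a process into alternating bad and good spells. Suppose that, given the past, a bad spell in progress ends within $t$ more steps with probability at least $p$, and each good spell lasts at least $t'$ steps with probability at least $1/2$. Then the upper frequency of bad steps is almost surely at most $2t/(pt')$.

**Proof.** Bad spells have conditional mean at most $t/p$ and geometric tails. Good spells truncated at $t'$ have conditional mean at least $t'/2$. Apply the strong law for martingale differences. □

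## 3. Q-LEARNING WITH FREQUENCY DEPENDENT STEP-SIZES

The greedy action $g_i$ is the first maximizer of $Q_i$ in a fixed order. In each period the players act independently. With probability $1-\varepsilon$, player $i$ plays $a_i=g_i$ and sets

$$Q_i(a_i)\leftarrow(1-\eta)Q_i(a_i)+\eta\,\mathcal U_i(a). \tag{2}$$

With probability $\varepsilon$ she *experiments*. She draws $a_i$ uniformly from her other actions, tosses a fair coin $z\in\{0,1\}$, and sets

$$Q_i(a_i)\leftarrow(1-\delta)Q_i(a_i)+\delta\,(\mathcal U_i(a)-\sigma z). \tag{3}$$

Her other entries do not change. A period without experiments is *quiet*.

**Assumption 3.1.** The numbers $\sigma>0$ and $\delta_0\in(0,1]$ are fixed, $0<\eta\le1$, and $\delta_0\le\delta\le1$. The step-size $\delta$ may depend on the player and the period.

Ordinary Q-learning has $\eta=\delta$. The step-size $1-\chi$ gives $\eta=\varepsilon$ and $\delta=1-\varepsilon/(|\mathcal A_i|-1)$. The step-size $(1-\chi)^\gamma$ gives $\eta=\varepsilon^\gamma$ and $\delta\to1$.

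**Remark 3.1.** Wang and Pavel also give the mixed strategy some inertia. We omit inertia in order to isolate the step-size, and break exact symmetries between players with the handicap $\sigma z$. The value of $\sigma$ can be arbitrarily small and needs no knowledge of the game. All our counterexamples also hold for $\sigma=0$.

**Definition 3.** A sequence of parameters $(\varepsilon,\eta,\delta)$ with $\varepsilon\to0$ *learns potential games* if $\underline\varphi\to1$ in probability for every potential game without ties and all initial Q-values.

## 4. CONVERGENCE ANALYSIS

In this section we show that an equilibrium is held for a time of order at least $\varepsilon^{-2}$, and we bound the time needed to reach one.

**Assumption 4.1.** The game has no ties and no cycle of unilateral best replies. Moreover $\varepsilon\to0$, $\eta\to0$ and $\varepsilon^2/\eta\to0$.

All statements concern parameters far enough along the sequence. Put $s=\min\{\sigma,\Delta/10\}$, so that $w_i(b)\le v_i-10s$ for $b\ne b_i^*$. Let $B$ bound $|\mathcal U_i|+\sigma$ and the absolute initial values. All entries stay in $[-B,B]$, and (2) changes an entry by at most $2B\eta$. Positive constants $c,C$ depend only on the game, $B$, $\sigma$ and $\delta_0$. The *margin* of player $i$ is $L_i-\max_{b\ne g_i}Q_i(b)$.

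### 4.1 Staying at an equilibrium

Let $R=\lceil4B/s\rceil$ and $T=\lceil2\eta^{-1}\log(2B/s)\rceil$. Experiments are *isolated* if any two of them, by any players, are more than $R$ periods apart. Over $t$ periods, isolation fails with probability at most $C\varepsilon^2t$.

**Proposition 4.** Suppose that over $k$ periods the greedy profile is $a$ and experiments are isolated. Let $Q$ and $Q'$ be the values before and after. Then:

1. if $b\ne a_i$ and $Q_i(b)\le w_i(b)$, then $Q_i'(b)\le w_i(b)$;
2. $Q_i'(a_i)\ge\min\{Q_i(a_i),\,\mathcal U_i(a)-s\}-2B\eta$;
3. if $k\ge T$, then $|Q_i'(a_i)-\mathcal U_i(a)|\le2s$.

**Proof.** An isolated experiment with $b$ has a sample of at most $w_i(b)$, which gives (i).

Let $y$ be the minimum in (ii). A quiet period cannot take the entry below $y$, and raises it by at least $s\eta$ if it is below $y$. A period with an experiment lowers it by at most $2B\eta$. It is therefore back at or above $y$ before the next experiment.

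For (iii), each period multiplies $Q_i(a_i)-\mathcal U_i(a)$ by $1-\eta$, and a period with an experiment adds an error of at most $2B\eta$. The final difference is at most

$$2B(1-\eta)^T+\frac{2B\eta}{1-(1-\eta)^R}\le2s.\qquad\square$$

Call a state *settled* if $g$ is a Nash equilibrium and, for every $i$, we have $L_i\ge v_i-2s$ and $Q_i(b)\le w_i(b)$ for all $b\ne g_i$. Parts (i) and (ii) give the next statement.

**Corollary 4.1.** From a settled state, the greedy profile does not change while experiments are isolated. With probability at least $1/2$, it stays unchanged for $c\varepsilon^{-2}$ periods.

### 4.2 Reaching an equilibrium

**Proposition 5.** Under Assumption 4.1, from any state, a settled state is reached within $C/\eta$ periods with probability at least $c\min\{1,\varepsilon/\eta\}^C$.

**Proof.** For a small constant $\theta>0$, put

$$\nu=\delta_0s/8,\qquad h=\theta\min\{1,\eta/\varepsilon\},\qquad\tau=\lfloor\theta^2h/\eta\rfloor.$$

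Then $\eta=o(h)$ and $\tau\to\infty$. We steer the process with three operations.

- A *pause* is a run of at most $Ch/\eta$ quiet periods, with $C$ independent of $\theta$. Since $\varepsilon h/\eta\le\theta$, its probability is bounded below.
- In a *move*, a rule designates in each period a player, one of her non-greedy actions, and a coin value. The move is *high* if $z=0$ and *low* if $z=1$. We require that the first experiment comes within $\tau$ periods, is alone in its period, and is the designated one. The move also ends successfully if the rule stops designating before then. The probability of success is at least
$$\frac{\tau\varepsilon(1-\varepsilon)^{N\tau}}{2\max_i|\mathcal A_i|}\ge c\min\{1,\varepsilon/\eta\}.$$
- A *free run* lasts at most $T$ periods and requires only isolation. Its probability is $1-o(1)$.

We will reach a settled state in at most $K$ operations, with $K$ independent of $\theta$. The strong Markov property then proves the proposition.

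Given $K$, take $\theta$ so small that $h<\nu/4$ and the greedy updates (2) change any entry by at most

- $\theta h/4$ over all moves together;
- $\nu/4$ in any one pause;
- $h/4$ in a *short* pause, meaning one of at most $2\theta h/(s\eta)$ periods.

In particular, a player with margin at least $\theta h/2$ keeps her greedy action during moves of other players.

*Step 1: creating margins.* A non-greedy action $b$ is a *rival* if $Q_i(b)>L_i-\nu$. To *split* it, make a high move on $b$ if $Q_i(b)\le w_i(b)-s/2$, and a low move otherwise. The entry changes by at least $\delta_0s/2=4\nu$. If it rises, $b$ becomes greedy with margin at least $3\nu$. If it falls, it ends at least $4\nu$ below the top. Hence at most $\sum_i|\mathcal A_i|$ splits remove all rivals, and every margin is then at least $\nu$.

*Step 2: treating one player.* While the other greedy actions stay fixed, we use two procedures for player $i$.

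*Install* applies when

$$L_i\le v_i-s/2,\qquad\text{or}\qquad g_i=b_i^*\ \text{ and }\ L_i\le v_i. \tag{4}$$

If $b_i^*$ is not greedy, make a high move on it. Otherwise split a rival. Stop when $b_i^*$ is greedy and has no rival.

Condition (4) is preserved. Indeed, the samples of $b_i^*$ equal $v_i$, all other samples are at most $v_i-10s$, and a rival that rises ends at most at $v_i-10s$. So $Q_i(b_i^*)$ never falls, and each move on $b_i^*$ raises it by at least $4\nu$. At most $|\mathcal A_i|$ splits occur in a row. The procedure therefore ends after boundedly many moves.

*Hold* applies when $L_i>v_i-s/2$ and the margin is at least $\theta h/2$. Make low moves on rivals. Each lowers its entry by at least $\delta_0(s/2-2\nu)\ge2\nu$. After at most $|\mathcal A_i|$ moves no rival remains, and $g_i$ is unchanged.

To *treat* a player, use Install if $L_i\le v_i-s/2$ and Hold otherwise. She ends with margin at least $\nu$, at her previous action or at her best reply.

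To *tidy* a state whose margins are all at least $\theta h/2$, treat the players in turn. Then make low moves on every non-greedy entry that exceeds $w_i(b)$. Each lowers the entry by at least $\delta_0s$. After boundedly many moves,

$$\text{all margins are at least }\nu/2,\qquad Q_i(b)\le w_i(b)\ \text{ for all }b\ne g_i. \tag{5}$$

We tidy after Step 1 and at the end of each of the following rounds.

*Step 3: one round.* Start from (5) with greedy profile $a$. Make a free run, stopping it early if the greedy profile changes or a margin falls to $h$ or less.

Suppose the run is not stopped early. If $a$ is an equilibrium, Proposition 4 shows that the state is settled. Otherwise some player has $a_i\ne b_i^*$ and $L_i\le v_i-8s$, and we apply Install to her.

Suppose the run is stopped early. Then some player $i$ and action $b\ne a_i$ satisfy

$$Q_i(b)\ge Q_i(a_i)-h. \tag{6}$$

If a player experimented in the last period and satisfies (6), choose her as $i$. Every other player $j$ then has $g_j=a_j$ and margin at least $h-2B\eta$. Also $Q_i(b')\le w_i(b')$ for all $b'\ne a_i$, by Proposition 4. There are three cases.

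*Case A: $g_i\ne a_i$.* Condition (4) holds, and we apply Install. If $a_i\ne b_i^*$, the profile changes by a best reply. If $a_i=b_i^*$, the profile returns to $a$, and $Q_i(a_i)$ has risen by at least $4\nu$ from a value at most $v_i-10s$.

*Case B: $g_i=a_i\ne b_i^*$.* If $L_i\le v_i-s/2$, apply Install. Otherwise (6) forces $b=b_i^*$, and each quiet period lowers $Q_i(a_i)$ by at least $s\eta$ until $b_i^*$ becomes greedy.

If the margin of $i$ is at most $\theta h$, a short pause makes $b_i^*$ greedy. If it exceeds $\theta h$, first treat all other players, and end the round if this changes the profile. Otherwise their margins are at least $\nu/2$, and a pause makes $b_i^*$ greedy. No other player switches during either pause. Now (4) holds, and we apply Install. Thus Case B always changes the profile by best replies.

*Case C: $g_i=a_i=b_i^*$.* Here $L_i\le w_i(b)+h\le v_i-9s$, so quiet periods raise $L_i$ by at least $s\eta$. A short pause gives $i$ a margin of at least $\theta h$. Treat all other players, and end the round if this changes the profile.

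Otherwise their margins are at least $\nu/2$. We also have $Q_i(b)\ge L_i-2h$, now and throughout the next move. If $L_i\le w_i(b)-3h/\delta_0$, one high move makes $b$ greedy, and we continue as in Case A. If not, a pause raises $L_i$ to at least $w_i(b)+2h$.

In every case all margins end at least at $\theta h/2$, so we can tidy.

*Step 4: counting rounds.* Observed at the ends of the procedures of Step 2, the greedy profile changes only by unilateral best replies. It therefore changes fewer than $|\mathcal A|$ times.

Consider a sequence of rounds over which it remains $a$. For each player with $a_i=b_i^*$, put $y_i=\min\{Q_i(a_i),v_i-s\}$. Pauses do not lower $y_i$, all moves together lower it by at most $\theta h/4$, and each free run lowers it by at most $2B\eta$. The total loss is less than $h$.

Each of these rounds has one of two outcomes. It may raise some $y_i$ by $4\nu$, which can happen only boundedly often. Or it may lift some $y_i$ to $w_i(b)+2h$, after which the pair $(i,b)$ cannot satisfy (6) again. The number of rounds, and hence of operations, is bounded independently of $\theta$. □

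**Theorem 6.** Under Assumption 4.1, the expected time to reach a settled state is at most $C\eta^{-1}\max\{1,\eta/\varepsilon\}^C$. Almost surely,

$$1-\underline\varphi\le N\varepsilon+C\,\frac{\varepsilon^2}{\eta}\max\{1,\eta/\varepsilon\}^C. \tag{7}$$

**Proof.** Repeating Proposition 5 gives the time bound. Let a good spell begin at a settled state and last until the greedy profile changes. Apply Lemma 2 and Corollary 4.1, and note that periods with experiments have frequency at most $N\varepsilon$. □

For $\eta=\varepsilon$, an equilibrium is reached in expected time $O(1/\varepsilon)$. The frequency of non-equilibrium play is $O(\varepsilon)$, the order of exploration itself.

**Corollary 4.2.** Let $\eta(k)=\varepsilon(k)=(k+2)^{-\beta}$ with $1/2<\beta<1$. In every game without ties or best-reply cycles, and from any initial values, the greedy profile is almost surely eventually constant at a pure Nash equilibrium.

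**Proof.** Over $O(1/\varepsilon(k))$ periods from time $k$, the parameters change by a factor $1+o(1)$. The estimates in Propositions 4 and 5 allow for such a factor. Each late window of length $C/\varepsilon(k)$ therefore contains a settled state with conditional probability bounded below, so settled states occur infinitely often. Since $\sum_k\varepsilon(k)^2<\infty$, experiments are eventually isolated. Corollary 4.1 compares step-sizes only over $R+1$ consecutive periods, so it applies from then on. □

## 5. COUNTEREXAMPLES

In this section we show that both conditions in (1) are necessary. After rescaling utilities, we may assume $0\le\sigma\le1/10$.

### 5.1 Greedy step-sizes that vanish too slowly

The game $\mathcal G_n$ has a *gate*, player $0$, and *members* $j=1,\dots,n$. All actions are in $\{0,1\}$, and

$$\mathcal U_0(a)=a_0\Big(3\prod_{j=1}^na_j-1\Big),\qquad \mathcal U_j(a)=a_j+(3a_j-100)\prod_{0\le l\le n,\ l\ne j}a_l.$$

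It has potential $\sum_{j\ge1}a_j-a_0+3\prod_{l\ge0}a_l$, and $\Delta=1$. Action $1$ is strictly dominant for each member. The game is dominance solvable, with unique equilibrium $(1,\dots,1)$.

A member is *exposed* when all other players play $1$. She then earns $-100$ from action $0$ and $-96$ from action $1$. Otherwise she earns $a_j$. From zero initial values, all entries stay at least $-101$, and

$$Q_j(0)\le0,\qquad Q_j(1)\le1,\qquad-\sigma\le Q_0(0)\le0,\qquad Q_0(1)\le2. \tag{8}$$

We use the following terms.

- A member is *armed* if $Q_j(0)\ge-1$, and *fresh* if $Q_j(0)\ge-1/5$.
- The greedy profile is *sheltered* if $g_0=0$ or at least two members have $g_j=0$.
- A state is *at rest* if $g_0=0$ and $Q_j(g_j)\ge g_j-1/10$ for all members.

At the equilibrium, armed members are soon disappointed. Two of them eventually try action $0$ together and are rewarded. We first make this precise.

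**Proposition 7.** For small $\eta$, consider a run of quiet periods from a state satisfying (8).

1. The number of armed members falls by at most $4$.
2. If three members are armed at the start, the state is at rest after $C/\eta$ periods and stays so.
3. Suppose the run starts at $g=(1,\dots,1)$ and two armed members have $Q_j(1)-Q_j(0)\le d$. Then, after at most $d/(87\eta)+3$ equilibrium periods, two members have greedy action $0$.

**Proof.** In a sheltered profile nobody is exposed. By (8), no member's greedy value falls, so no member switches. The gate stays at $0$, or earns $-1$ and switches to $0$ within $C/\eta$ periods. Thus a sheltered profile stays sheltered, loses no armed member, and comes to rest.

An unsheltered period is either an equilibrium period or a *lone* period, in which the gate plays $1$ and exactly one member plays $0$. An initial string of lone periods involves one member only. It lasts at most $C/\eta$ periods, because the gate earns $-1$.

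Say that a member *drops* if her greedy action becomes $0$ after an equilibrium period. If two drop together, the profile is sheltered. If exactly one drops, she returns to $1$ after a single lone period. Indeed, her earlier values satisfied $Q_j(1)\ge Q_j(0)$, so

$$(1-\eta)Q_j(1)-96\eta>(1-\eta)Q_j(0)-100\eta.$$

The other members stay at $1$. So does the gate, whose value $q\ge Q_0(0)$ becomes $(1-\eta)^2q+\eta(1-2\eta)>Q_0(0)$ over these two periods. Hence, until two members drop together, equilibrium periods are separated by at most one lone period.

Take a member who is armed at the first equilibrium period. During the first $3/(100\eta)$ equilibrium periods, both her values stay in $[-4,1]$. Consider her difference $Q_j(1)-Q_j(0)$. An equilibrium period lowers it by between $92\eta$ and $97\eta$. Her own lone period raises it by at most $100\eta$, and another member's lone period by at most $5\eta$.

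Let $x$ and $x'$ be this difference just before two successive equilibrium periods. Then:

- if $x<92\eta$, she drops;
- if she drops, then $x\le97\eta$ and $x'\le x+8\eta$;
- if she does not drop, then $x'\le x-87\eta$.

If initially $x\le d$, her first drop occurs within $d/(87\eta)+1$ equilibrium periods. From then on $x\le105\eta$. A failure to drop then gives $x'\le18\eta$ and is followed by two drops. So, from her first drop on, she fails to drop in at most one of any three successive equilibrium periods.

Consequently, once a second such member drops for the first time, two members drop together in that equilibrium period or one of the next two. We may always take $d\le2$, and $2/87<3/100$, so all this happens within the range of the estimates. This proves (iii).

At most three of these members have a lone period before the joint drop, and one more may have been disarmed in the initial string. This proves (i). Under the hypothesis of (ii), two armed members remain after the initial string, so (ii) follows as well. □

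Now suppose that $\eta\to0$ and $\eta\ge\varepsilon^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. Put $T_0=\lceil\varepsilon^{\kappa/2-1}\rceil$, so that $\eta T_0\to\infty$.

Divide time into *blocks*. A block ends as soon as it has contained an experiment followed by $T_0$ consecutive quiet periods. Its *size* is its number of experiments. The times of experiments and the players who make them do not depend on the Q-values, so these data are independent and identically distributed across blocks. Each experiment has a successor in its block with conditional probability at most $\lambda=N(T_0+1)\varepsilon$. Hence

$$\Pr(\text{size}\ge1+t)\le\lambda^t,\qquad\lambda=O(\varepsilon^{\kappa/2}). \tag{9}$$

**Proposition 8.** Let a block of size one start at rest with at least three armed members. It ends at rest, and one of the following holds.

1. The gate's greedy action stays $0$, and no member ceases to be armed or fresh.
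2. The gate switches to $1$, and the block ends with at least two fresh members. If it also began with two fresh members, no member ceases to be armed.

**Proof.** If a member experiments, nobody is exposed and every sample of her action $0$ is at least $-1/10$. This is case (i).

If the gate experiments while some member plays $0$, its sample is at most $-1$ and it stays at $0$. An exposed member had $Q_j(0)\ge-1/10$ and loses at most $100\eta$. This is again case (i).

If the gate experiments while all members play $1$, none drops, since $Q_j(1)\ge9/10$. If the gate does not switch, we have case (i). If it does, Proposition 7 brings two members to action $0$, and at rest they are fresh.

Finally, suppose the gate switches and two members were fresh at the start. Proposition 7(iii), with $d=6/5$, shows that every member retains

$$Q_j(1)\ge\frac9{10}-97\eta\Big(\frac{6}{5\cdot87\eta}+4\Big)\ge-\frac12.$$

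Anyone who drops has $Q_j(0)\ge Q_j(1)\ge-1/2$. A lone period leaves her with $Q_j(0)\ge-1/2-100\eta>-1$. □

**Theorem 9.** For every $\kappa\in(0,1)$ and $\delta_0>0$ there is an $n$ with the following property. If $\varepsilon\to0$, $\eta\to0$ and $\eta\ge\varepsilon^{1-\kappa}$, then in $\mathcal G_n$, from zero initial values, $\overline\varphi$ is almost surely bounded by a deterministic quantity tending to zero.

**Proof.** Call a boundary between blocks *good* if the state is at rest with at least three armed members. Call it *full* if the state is at rest with all members fresh.

*Refilling.* While a member is not exposed, her samples are at least $-1/10$, so her deficits $(-1/10-Q_j(b))_+$ do not increase. Each of her experiments multiplies the larger deficit by at most $1-\delta_0$. There is therefore a number $J$, depending only on $\delta_0$, such that $J$ experiments make her fresh.

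Fix an integer $r>16J/\kappa$, and put $n=15r+3$. The *refill pattern* consists of $nJ$ consecutive blocks of size one in which each member experiments $J$ times. Its probability is at least a constant $p>0$, and it takes any state at rest to a full one.

*Reaching a full boundary.* From any state, suppose that a block begins with $J$ periods in which the gate plays $0$ and exactly members $1,2,3$ experiment. Suppose $T_0$ quiet periods follow. This has probability at least $\varepsilon^{4J}/2$, and the block ends at rest by Proposition 7(ii). Thus a full boundary is reached within $nJ+1$ blocks with probability at least $p\varepsilon^{4J}/2$. The exponent does not depend on $n$.

*Remaining at good boundaries.* Let $M=\lceil\varepsilon^{-\kappa/4}\rceil$. Call a string of $M$ consecutive blocks *regular* if it contains the refill pattern and $\sum(\text{size}-1)\le r$. By (9), a string is irregular with probability at most

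$$(1-p)^{\lfloor M/(nJ)\rfloor}+(M\lambda)^r=O(\varepsilon^{r\kappa/4}). \tag{10}$$

Consider a regular string that starts at a full boundary. In any period, at most one member is exposed while playing $0$. By Proposition 7(i), a block of size $t$ that starts at rest therefore loses at most $5t$ armed members.

At most $r$ blocks in the string have size greater than one. Their total size is at most $2r$, so they lose at most $10r$ armed members. By Proposition 8, blocks of size one preserve the presence of two fresh members. Such a block can lose armed members only when this property is absent, and it then restores the property. This happens at most once after each larger block, for a further loss of at most $5r$.

By induction along the string, at least $n-15r=3$ members are always armed, and every block ends at rest. All boundaries are therefore good, and the refill pattern produces a later full boundary, from which the argument repeats.

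By (10) and a union bound over starting positions, a full boundary is followed by $c\varepsilon^{-r\kappa/4}$ good boundaries with probability at least $1/2$. Lemma 2 now bounds the upper frequency of boundaries that are not good by $O(\varepsilon^{r\kappa/4-4J})=o(1)$.

*Counting periods.* A block's length is independent of the past, and its mean is of order $1/\varepsilon$. By the strong law for martingale differences, blocks that start at boundaries that are not good occupy a fraction $o(1)$ of time.

A block's length is at most its initial wait plus $(T_0+1)$ times its size. The wait and the size are independent. By (9), blocks of size greater than one also occupy a fraction $o(1)$ of time.

Every remaining block contains $O(1/\eta)=o(1/\varepsilon)$ equilibrium periods, by Proposition 7(ii). □

**Remark 5.1.** The game must depend on $\kappa$. By (7), any fixed potential game without ties is learned with $\eta=\varepsilon^\gamma$ once $\gamma<1$ is close enough to $1$. In Theorem 9 the payoff values are fixed and only the number of players grows, as $O(1/\kappa)$. Large games are enough to force the full frequency dependence.

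### 5.2 The characterization

**Theorem 10.** Under Assumption 3.1, a sequence of parameters with $\varepsilon\to0$ learns potential games if and only if (1) holds. In particular, $\eta=\varepsilon^\gamma$ learns potential games if and only if $1\le\gamma<2$.

**Proof.** Under (1), Assumption 4.1 holds and the right side of (7) tends to zero.

If (1) fails, then along a subsequence one of the following holds for some positive constant $\kappa$, $\eta_0$ or $A$:

- (a) $\eta\to0$ and $\eta\ge\varepsilon^{1-\kappa}$;
- (b) $\eta\ge\eta_0$;
- (c) $\eta\le A\varepsilon^2$.

Theorem 9 covers (a). For the other cases, take two players with actions in $\{0,1\}$ and

$$\mathcal U_1=a_1\big((D+1)a_2-D\big)+E(1-a_2),\qquad\mathcal U_2=a_2\big(1+(D+1)a_1\big).$$

For $D\ge1$ this game has no ties, has potential $a_2-Da_1+(D+1)a_1a_2$, and has unique equilibrium $(1,1)$. Start with $Q_2(1)=1$ and all other entries zero. Then $g_2=1$ forever. For $E\in\{0,D\}$, we always have $Q_1(1)\le1$ and $Q_1(0)\ge-\sigma$. Let $f$ be the upper frequency of $g_1=1$, so that $\overline\varphi\le f+\varepsilon$.

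In case (b), take $E=0$ and $D=3/\eta_0$. Whenever $g_1=1$, player $2$ alone experiments with probability $\varepsilon(1-\varepsilon)$. This gives $Q_1(1)\le-2$. Then $g_1=0$ at least until player $1$ experiments, which takes $1/\varepsilon$ periods on average. By the strong law, $f(1-\varepsilon)\le1-f$.

In case (c), take $E=D=3/\delta_0$. Whenever $g_1=1$, both players experiment with probability $\varepsilon^2$. This gives $Q_1(0)\ge2$. Since $2(1-\eta)^k>1$ for $k<1/(2\eta)$, we then have $g_1=0$ for at least $1/(2\eta)$ periods. Hence $f/(2A)\le f\varepsilon^2/(2\eta)\le1-f$.

In both cases $\overline\varphi$ stays bounded away from one. □

## 6. CONCLUSIONS

We characterized the greedy step-sizes for which the scheme (2), (3) learns every potential game without ties. Above the window (1), players act on outdated estimates before experiments can correct them, and even a dominance-solvable equilibrium can be almost never played. Below the window, an error caused by two simultaneous experiments lasts too long. The step-size $1-\chi$ avoids both failures, with no assumption on the initial values or on the timing of experiments.

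The constants in Theorem 6 depend on the game, and we have not shown them to be polynomial in its size. We have also not determined whether the handicap can be removed from that theorem, or how the window changes with policy inertia or a vanishing step-size for experiments.
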